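# An Entropy Law for the Network Evaluations Needed to Control Wide Structured State-space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how often the nonlinear blocks of a Structured State-space Model (SSM) must be used in order to control it. The model has one layer, made of single-input single-output heads that are each shared by $m$ channels. Its two scaffoldings mix the channels, obey incremental sector bounds $[\mu,\nu]$, and are accessible only through calls made by the controller or by the plant. Apart from the boundary case, output feedback attains a decay rate $\varrho$ with constants independent of $m$ if and only if each scaffolding is called more than $h_\varrho/\log\frac{\nu+\mu}{\nu-\mu}$ times per step, where $h_\varrho$ is the largest entropy of a head relative to $\varrho$. Necessity holds for all causal controllers, including adaptive and randomised ones. In the same width-uniform sense, a static gain is optimal among state-feedback laws that never evaluate the model, and bi-Lipschitz bounds alone admit no finite call rate when $h_\varrho>0$. For deterministic state feedback without model evaluations, the stabilisability threshold also holds at every sufficiently large fixed width, under an arbitrarily small relative disturbance.

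## I. Introduction

An SSM places a linear recurrent unit between two static neural networks, called scaffoldings. Zakwan, Gupta, Karimi, Balta and Ferrari-Trecate [1] proposed to control such models using very little information about the networks. Their gains come from Linear Matrix Inequalities (LMIs) involving two slope bounds per scaffolding, their observer evaluates each network once per step, and a separation principle joins the two designs.

These conditions are only sufficient. When an LMI fails, the designer cannot tell whether the problem is infeasible or the controller is too simple. A better controller could learn the scaffoldings from data, invert them iteratively, or reuse past evaluations. The underlying question is what any controller can achieve, and at what cost in network evaluations.

We answer it for wide SSMs whose recurrent unit acts channel by channel, as in [2], with parameters shared within heads, as in [3]. If the overshoot must not grow with the width, the critical number of calls per step of each scaffolding is

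$$
\frac{\max_i\sum_{\lambda\in\operatorname{spec}A_i}\log^+(|\lambda|/\varrho)}{\log\frac{\nu+\mu}{\nu-\mu}} .
$$

Here $A_i$ is the state matrix of head $i$, $\varrho$ is the required decay rate, and $[\mu,\nu]$ is the incremental sector of that scaffolding. Zeros, relative degrees and the other scaffolding play no role.

**Related work:** Elia and Mitter [4] and Fu and Xie [5] showed that the product of the unstable poles determines the largest sector compatible with *quadratic* stabilisation of a single-input plant. Our controllers use their result. It does not limit controllers that learn, and learning can be powerful. Xie and Guo [6] found the sharp constant $3/2+\sqrt2$ for scalar plants with an unknown Lipschitz drift, and Liu [7] characterised its vector analogue as the value of a game. Nonlinear dynamic state feedback even stabilises any compact set of stabilisable linear plants [8]. Here the limit of learning is obtained in closed form for heads of every order, in the regime of large width.

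The formula resembles the data-rate theorem [9], [10] and the control capacity of scalar systems [11]. However, a call returns an exact real vector, and the same map answers every call, so neither counting bits nor drawing fresh noise gives a converse. We borrow the shift operator and the hidden rotation from oracle complexity [12]–[14]. The new step is a determinant estimate, which shows that the costs of different modes add up however the calls are shared between them. A related dependence on the number of modes is known for linear algorithms in time-varying optimisation [15].

The contributions are as follows. The first three concern guarantees that are uniform in the width.

- The threshold for state feedback with $q$ model evaluations per step is determined (Theorem 1). For $q=0$, a static gain attains it.
- The region of call rates for output feedback is determined up to its boundary. It is a product, which gives an exact separation principle (Theorem 2).
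- Without model evaluations, the two condition numbers multiply in a necessary condition (Proposition 3). With bi-Lipschitz bounds alone, no finite call rate improves on the open-loop decay rate (Propositions 1 and 2).
- At a large fixed width, beyond the threshold for $q=0$, every deterministic state-feedback law is destabilised by one static scaffolding and an arbitrarily small relative disturbance (Theorem 3).

Section II introduces the model and the controllers. Section III contains the results and proofs, Section IV gives two examples, and Section V concludes.

## II. Preliminaries

*Notations:* $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|X\|_P^2=\operatorname{tr}(X^{\mathsf T}PX)$, and $\log^+=\max(\log,0)$. Eigenvalues are counted with multiplicity. The rows of $Z\in\mathbb R^{n\times m}$ are regarded as vectors of $\mathbb R^m$. We write $O[Z]$ for the result of applying a linear map $O$ to each row, and $Z/V$ for the result of projecting each row onto $V^\perp$.

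Let $\operatorname{vol}Z=\det(ZZ^{\mathsf T})^{1/2}$. This is the product of the distances from each row to the span of the preceding rows. It does not increase under orthogonal projection of the rows. Moreover, $\operatorname{vol}Z\le\|Z\|^n$, and $\operatorname{vol}(FZ)=|\det F|\operatorname{vol}Z$ for square $F$.

### A. Structured State-space Models

Fix $p$ controllable and observable single-input single-output systems $(A_i,b_i,c_i,d_i)$, called *heads*. Let $A,B,C,D$ be the block-diagonal matrices that they form. The SSM of *width* $m$ is

$$
X_{k+1}=AX_k+B\,\mathcal S_u(u_k),\qquad
y_k=\mathcal S_y\big(CX_k+D\,\mathcal S_u(u_k)\big),\tag{1}
$$

where $X_k\in\mathbb R^{n_x\times m}$ and $u_k,y_k\in\mathbb R^{p\times m}$. The scaffoldings $\mathcal S_u,\mathcal S_y$ are time-invariant and may couple all entries.

For $0<\mu<\nu$, put

$$
\alpha=\frac{\nu+\mu}2,\quad \beta=\frac{\nu-\mu}2,\quad \delta=\frac\beta\alpha,\quad \sigma=\frac{\mu\nu}{\alpha},\quad \gamma=\log\frac1\delta .
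$$

The *sector class* $\mathcal C(\mu,\nu)$ consists of the maps $\mathcal S$ such that $\mathcal S(0)=0$ and $\mathcal S-\alpha\,\mathrm{id}$ is $\beta$-Lipschitz. Expanding the squares shows that the Lipschitz condition is equivalent to

$$
\|\mathcal S(u)-\mathcal S(u')-\sigma(u-u')\|\le\delta\,\|\mathcal S(u)-\mathcal S(u')\|\quad\text{for all }u,u'.\tag{2}
$$

We assume $\mathcal S_u\in\mathcal C(\mu_u,\nu_u)$ and $\mathcal S_y\in\mathcal C(\mu_y,\nu_y)$, and attach the same subscripts to the derived constants.

These maps are $(\mu,\nu)$-bi-Lipschitz. They are scaled invertible residual layers [16], and in one dimension they are the functions through the origin with slopes in $[\mu,\nu]$. They also form the class that the LMIs of [1] certify. The theorems there are stated for all bi-Lipschitz maps, but the proofs write the Jacobian as $\alpha I+\beta\Delta$ with $\Delta$ a contraction, which fails for $\mathcal S(u)=-\mu u$.

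The equation $\mathcal S(z)=t$ can be solved by the iteration

$$
z\leftarrow z+\big(t-\mathcal S(z)\big)/\alpha .\tag{3}
$$

This map is a $\delta$-contraction, and its step is proportional to the residual. Each iteration therefore multiplies both $\|z-\mathcal S^{-1}(t)\|$ and $\|\mathcal S(z)-t\|$ by at most $\delta$.

### B. Controllers, Calls and Entropy

A *controller* is any measurable causal rule. It may have unlimited memory and private randomness. It knows the heads, the width and the sector bounds, and it interacts with the scaffoldings through *calls*:

- a *model evaluation* returns the exact value of $\mathcal S_u$ or $\mathcal S_y$ at a chosen point;
- applying an input $u_k\ne0$ to the plant is one call of $\mathcal S_u$;
- reading $y_k$, after $u_k$ has been chosen, is one call of $\mathcal S_y$.

A state-feedback controller also sees $X_k$ at no cost.

**Definition 1.** Let $\varrho\in(0,1]$. A family of controllers, one for each width, *attains $\varrho$* if there is a constant $\Gamma$, independent of $m$, such that

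$$
\mathbb E\|X_k\|\le\Gamma\varrho^k\|X_0\|
$$

for all $k$, all $X_0$ and all admissible scaffoldings. It *calls a scaffolding at rate $R$* if, for such a $\Gamma$, it always makes at most $Rk+\Gamma$ calls of it during the first $k$ steps.

The *entropy* of (1) relative to $\varrho$ is

$$
h_\varrho=\max_i\sum_{\lambda\in\operatorname{spec}A_i}\log^+\frac{|\lambda|}{\varrho}.
$$

It is continuous in $\varrho$. For a stable recurrent unit, it becomes positive as soon as $\varrho$ is below the spectral radius of $A$.

## III. Main results

### A. A Volume Obstruction to Controllability & Observability

Both converse bounds rest on the fact that a call need not shrink a certain volume by more than the factor $\delta$. For vectors $v_1,v_2,\dots$, write $V_j=\operatorname{span}(v_1,\dots,v_j)$ and $V_0=\{0\}$.

**Lemma 1 (Volume).** Let the $n$ rows of $Z$ lie in a subspace $E$, and let $\theta\in[0,1]$. Suppose that

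$$
\operatorname{dist}(v_j,E+V_{j-1})\ge\theta\operatorname{dist}(v_j,V_{j-1}),\qquad j=1,\dots,N.\tag{4}
$$

Then $\operatorname{vol}(Z/V_N)\ge\theta^N\operatorname{vol}Z$. Consequently, for every $n\times n$ matrix $F$ and every $Y$ with rows in $V_N$,

$$
\|FZ+Y\|^n\ge|\det F|\,\theta^N\operatorname{vol}Z.\tag{5}
$$

*Proof.* Delete every $v_j$ that lies in $V_{j-1}$, and stack the others with the rows of $Z$. If the $v_j$ are listed first, the volume of the stack equals $\operatorname{vol}(Z/V_N)\prod_j\operatorname{dist}(v_j,V_{j-1})$. If they are listed last, the same volume is at least $\operatorname{vol}Z\prod_j\operatorname{dist}(v_j,E+V_{j-1})$. This proves the first claim. The second follows from $(FZ+Y)/V_N=F(Z/V_N)$. ∎

Let $U$ be the cyclic shift of the coordinates of $\mathbb R^m$.

**Lemma 2 (Hard scaffoldings).** Fix $N$ and $s$. Let $E$ be spanned by independent vectors $\zeta_1,\dots,\zeta_s\sim\mathcal N(0,I/m)$, called *seeds*, and let $S_0=\sigma(I-\delta U)^{-1}$. There are random numbers $\theta_m\in[0,1]$, depending only on the seeds and converging to $\delta$ in probability as $m\to\infty$, such that every sequence with

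$$
v_j\in S_0(E+V_{j-1}),\qquad j=1,\dots,N,\tag{6}
$$

satisfies (4) with $\theta=\theta_m$. For $S_0=\mu U$, the same holds with $\theta_m\to1$.

*Proof.* By (6), every $V_j$ lies in $\mathcal K=\operatorname{span}\{S_0^l\zeta_i:1\le l\le N,\ i\le s\}$.

Any fixed finite family of the vectors $U^l\zeta_i$ is asymptotically orthonormal. Hence, for real power series $f,g$ with absolutely summable coefficients, $\langle f(U)\zeta_i,g(U)\zeta_{i'}\rangle$ converges in probability to $\sum_lf_lg_l$ if $i=i'$, and to zero otherwise. The series $z(1-\delta z)^{-l}$, $1\le l\le N$, are linearly independent and have no constant term. Thus the Gram matrices of the generators of $E$ and of $U\mathcal K$ have nonsingular limits, while their cross terms vanish. The cosine $\omega_m$ of the smallest angle between these two spaces therefore tends to zero.

Condition (6) says that $v_j-\delta Uv_j\in E+V_{j-1}$. By induction, $E+V_j=E+UV_j$. It follows that

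$$
\operatorname{dist}(v_j,E+V_{j-1})=\delta\operatorname{dist}(Uv_j,E+UV_{j-1})
\ge\delta\sqrt{1-\omega_m^2}\,\operatorname{dist}(v_j,V_{j-1}).
$$

For $S_0=\mu U$, the space $\mathcal K$ itself is asymptotically orthogonal to $E$, which gives (4) directly. ∎

By (2), $\sigma(I-\delta U)^{-1}$ belongs to $\mathcal C(\mu,\nu)$. The map $\mu U$ is $(\mu,\nu)$-bi-Lipschitz.

**Hiding the scaffolding.** An arbitrary controller is forced to respect (6) if it is presented with $O^{\mathsf T}S_0O$, where $O$ is a Haar-distributed orthogonal matrix. We generate $O$ during the interaction. At each moment, it has been fixed only on some subspace, whose image we call $Q$.

- When $O$ must be applied to a vector outside that subspace, the new orthogonal direction is sent to a uniform unit vector of $Q^\perp$. We take this vector to be the normalised projection of an unused seed $\zeta$. Then $Q$ becomes $Q+\mathbb R\zeta$.
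- When $O^{\mathsf T}$ must be applied to a value $v_j\notin Q$ of $S_0$, the new direction is sent to an independent uniform unit vector orthogonal to the current domain. Then $Q$ becomes $Q+\mathbb Rv_j$.

At the end, $O$ is completed uniformly at random. By invariance of Haar measure, $O$ is Haar-distributed however the requests were chosen. In particular, it is independent of the controller's randomness. After $j$ calls,

$$
Q=\operatorname{span}(\text{used seeds})+V_j.\tag{7}
$$

**Reduction to one head.** In the converse proofs we may assume $h_\varrho>0$. Select a head attaining the maximum in $h_\varrho$. The scaffoldings will act on its row alone, and as $\alpha\,\mathrm{id}$ on the other rows. An orthogonal change of its state coordinates isolates a block

$$
X^+_{k+1}=A_+X_k^++b_+\bar u_k,\qquad |\det A_+|=\varrho^ne^{h_\varrho}.\tag{8}
$$

Here $A_+$ carries the $n$ eigenvalues of modulus above $\varrho$, and $\bar u_k$ is the selected row of $\mathcal S_u(u_k)$. In Propositions 1–3, all other state coordinates start at zero.

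### B. State feedback controller

**Proposition 1 (Calls needed for actuation).** If a family of controllers attains $\varrho$ and calls $\mathcal S_u$ at rate $R_u<\infty$, then $R_u\gamma_u\ge h_\varrho$. This holds even under state feedback. If the family works for all $(\mu_u,\nu_u)$-bi-Lipschitz maps $\mathcal S_u$ that fix the origin, then $h_\varrho=0$.

*Proof.* Fix a horizon $k$ and put $N=\lfloor R_uk+\Gamma\rfloor$. Take $\mathcal S_y=\alpha_y\mathrm{id}$, and let $\mathcal S_u$ be $O^{\mathsf T}S_0O$ on the selected row, generated with $n+N$ seeds. Let $X_0^+$ have orthonormal rows, and apply $O$ to them first. Then $Z=O[X_0^+]$ has orthonormal rows in $E$.

By (7), the values of $S_0$ produced by the calls satisfy (6). Every nonzero input is a call, so $O[X_k^+]=A_+^kZ+Y$, where the rows of $Y$ lie in the span of these values. Lemmas 1 and 2 give

$$
\|X_k\|^n\ge\varrho^{nk}e^{kh_\varrho}\theta_m^N .
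$$

Take $n$th roots and expectations, and let $m\to\infty$. By Definition 1,

$$
(\Gamma\sqrt n)^n\ge e^{kh_\varrho}\,\delta_u^{R_uk+\Gamma}.\tag{9}
$$

Letting $k\to\infty$ proves the first claim. With $S_0=\mu_uU$, inequality (9) holds with $1$ in place of $\delta_u$, which contradicts $h_\varrho>0$. ∎

The matching controllers use the following form of the result of [4], [5]. We include a proof because both the identity and its dual are needed.

**Lemma 3 (Sector gains).** Let all eigenvalues of $F\in\mathbb R^{n\times n}$ have modulus above $s>0$, and put $M=|\det F|/s^n$. If the single-input pair $(F,b)$ is controllable, there are $K$ and $P\succ0$ such that, for all $x,w$,

$$
\|Fx+b(Kx+w)\|_P^2=s^2\|x\|_P^2+w^2-M^{-2}(Kx)^2.\tag{10}
$$

If the single-output pair $(F,c)$ is observable, there are $L$ and $P'\succ0$ such that, for all $x,w$,

$$
\|Fx+L(cx+w)\|_{P'}^2=s^2\|x\|_{P'}^2+w^2-M^{-2}(cx)^2.\tag{11}
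$$

*Proof.* By scaling, assume $s=1$. The Gramian $G=\sum_{j\ge1}F^{-j}bb^{\mathsf T}(F^{-j})^{\mathsf T}\succ0$ satisfies $FGF^{\mathsf T}=G+bb^{\mathsf T}$. Taking determinants gives $b^{\mathsf T}G^{-1}b=M^2-1$.

Put $P=G^{-1}/(M^2-1)$ and $K=-b^{\mathsf T}PF$. Then $b^{\mathsf T}Pb=1$, and inverting the Gramian identity gives $F^{\mathsf T}PF=P+(1-M^{-2})K^{\mathsf T}K$. The left side of (10) equals $\|Fx\|_P^2-(Kx)^2+w^2$, so (10) follows.

Identity (10) says that the square matrix $\begin{bmatrix}F+bK&b\\K/M&0\end{bmatrix}$ preserves the form $\operatorname{diag}(P,1)$. Its transpose therefore preserves $\operatorname{diag}(P^{-1},1)$. Applied to $(F^{\mathsf T},c^{\mathsf T})$, this gives (11) with $L=K^{\mathsf T}$ and $P'=P^{-1}/M^2$. ∎

For a number $r>0$ that is not the modulus of an eigenvalue, split every head into two decoupled blocks, with eigenvalue moduli above and below $r$. In the controller constructions, $+$ and $-$ denote these blocks, stacked over all heads.

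**Theorem 1 (State-feedback controller).** Let $q\ge0$ be an integer, and consider state feedback with at most $q$ model evaluations per step. The rate $\varrho$ can be attained, in the width-uniform sense of Definition 1, if $(q+1)\gamma_u>h_\varrho$. It cannot be attained if $(q+1)\gamma_u<h_\varrho$. For $q=0$, a static linear gain suffices in the first case.

*Proof.* Such a controller calls $\mathcal S_u$ at rate $q+1$, so Proposition 1 gives the converse.

For sufficiency, choose $r<\varrho$ as above with $(q+1)\gamma_u\ge h_r$. Apply (10) with $s=r$ to the $+$ block of each head, and assemble $K$ and $P$ block-diagonally. Obtain $u_k$ by $q+1$ iterations of (3), started at zero, with target $KX_k^+$. The first iteration needs no evaluation. Then

$$
\mathcal S_u(u_k)=KX_k^++w_k,\qquad \|w_k\|\le e^{-h_r}\|KX_k^+\| .
$$

Each head has $M\le e^{h_r}$. Summing (10) over heads and columns gives $\|X_{k+1}^+\|_P\le r\|X_k^+\|_P$.

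Choose $P_-\succ0$ so that $A_-$ has norm below $r$. For small $\eta>0$, the norm $(\|X^+\|_P^2+\eta\|X^-\|_{P_-}^2)^{1/2}$ then contracts by a factor below $\varrho$, independently of $m$. For $q=0$, the law is $u_k=KX_k^+/\alpha_u$. ∎

A static gain with a common quadratic Lyapunov function is what the LMI of [1, Theorem 1] searches for. Thus, on the sector class and uniformly in the width, learning from the plant cannot improve on the best decay rate of that design.

### C. Observer design

On the output side, the controller may combine readings with model evaluations, and it may steer the plant to make the readings informative. None of this lowers the cost.

**Proposition 2 (Calls needed for observation).** If a family of output-feedback controllers attains $\varrho$ and calls $\mathcal S_y$ at rate $R_y<\infty$, then $R_y\gamma_y\ge h_\varrho$. This holds even if $\mathcal S_u$ is known. If the family works for all $(\mu_y,\nu_y)$-bi-Lipschitz maps $\mathcal S_y$ that fix the origin, then $h_\varrho=0$.

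*Proof.* Fix $k$ and put $N=\lfloor R_yk+\Gamma\rfloor$. Take $\mathcal S_u=\alpha_u\mathrm{id}$, and let $\mathcal S_y$ be $O^{\mathsf T}S_0O$ on the selected row. Of $n+N$ seeds, let the first $n$ be the rows of $Z$ and the others the rows of $Z'$. Only the latter are used to generate $O$. The initial state is $X_0^+=O^{\mathsf T}[Z]$, so $\mathbb E\|X_0\|\le\sqrt n$.

On the selected row, the argument of every call has the form $aX_0^++z$, where the controller knows the row vectors $a$ and $z$. For a model evaluation, $a=0$. The image of this argument under $O$ is $aZ+Oz$, so $O$ needs to be generated only on $z$. By (7), the values of $S_0$ satisfy (6).

Let $V$ be their span and $E'$ the row space of $Z'$. Since $Q\subset V+E'$, Lemmas 1 and 2 give

$$
\theta_m^N\operatorname{vol}\begin{bmatrix}Z'\\Z\end{bmatrix}
\le\operatorname{vol}(Z'/V)\,\operatorname{vol}\big(Z/(V+E')\big)
\le\operatorname{vol}(Z')\,\operatorname{vol}(Z/Q).
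$$

The two volumes formed from seeds alone tend to one in probability. Hence $\operatorname{vol}(Z/Q)\ge\delta_y^N-o(1)$ in probability.

Now condition on the seeds and on the whole interaction. Then

$$
X_k^+=A_+^k\,O^{\mathsf T}[Z/Q]+\text{a fixed matrix}.
$$

The completion of $O^{\mathsf T}$ on $Q^\perp$ is uniform, so the first term has a symmetric distribution and a constant norm. By the triangle inequality, the conditional expectation of $\|X_k^+\|$ is at least

$$
\|A_+^k(Z/Q)\|\ge\big(|\det A_+|^k\operatorname{vol}(Z/Q)\big)^{1/n}.
$$

Taking expectations and letting $m\to\infty$ gives (9) with $y$ in place of $u$. Both claims follow as before. ∎

### D. Separation principle for the SSMs

**Theorem 2 (Entropy law and separation).** Consider (1) with scaffoldings in the sector classes, and let $\varrho\in(0,1]$. If

$$
R_u>\frac{h_\varrho}{\gamma_u}\qquad\text{and}\qquad R_y>\frac{h_\varrho}{\gamma_y},\tag{12}
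$$

then a family of deterministic periodic output-feedback controllers attains $\varrho$ with call rates $(R_u,R_y)$, in the width-uniform sense of Definition 1. If either inequality is strictly reversed, no family of controllers does so.

*Proof.* The converse is given by Propositions 1 and 2. Assume (12). Choose $r<\varrho$, not the modulus of an eigenvalue, such that (12) still holds with $h_r$.

*Sampling.* Let $\tau$ be a large prime. Distinct eigenvalues of $A_+$ then have distinct $\tau$th powers. They are also nonzero, so $A_+$ is a polynomial in $A_+^\tau$ by Hermite interpolation. The $+$ block of each head therefore stays controllable and observable when its state matrix is raised to the power $\tau$.

Apply Lemma 3 to these blocks with $s=r^\tau$, and assemble $K,L,P,P'$ block-diagonally. Each head has $M\le1/\theta$, where $\theta=e^{-\tau h_r}$. Put

$$
q_u=\lceil\tau h_r/\gamma_u\rceil,\qquad q_y=\lceil\tau h_r/\gamma_y\rceil .
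$$

*Controller.* Write $\xi_j=X_{j\tau}$, and start from the estimate $\hat\xi_0=0$. During period $j$:

1. Apply zero input at time $j\tau$ and read $y_{j\tau}=\mathcal S_y(C\xi_j)$. Run $q_y$ iterations of (3) for $\mathcal S_y$, started at $C\hat\xi_j$, with target $y_{j\tau}$. Call the result $z_j$.
2. Run $q_u$ iterations of (3) for $\mathcal S_u$, started at zero, with target $K\hat\xi_j^+$. Evaluate $\mathcal S_u$ at the result and call the value $v_j$. Apply this result as the input at time $j\tau+\tau-1$, and apply zero at all other times.
3. Update $\hat\xi_{j+1}=A^\tau\hat\xi_j+Bv_j+L(C\hat\xi_j-z_j)$, where $L$ acts on the $+$ blocks only.

Including the calls made by the plant, a period uses at most $q_u+1$ calls of $\mathcal S_u$ and $q_y+1$ calls of $\mathcal S_y$. For large $\tau$, these are at most $R_u\tau$ and $R_y\tau$.

*Estimation error.* Below, $c$ denotes constants independent of $m$ and of the scaffoldings. The plant satisfies $\xi_{j+1}=A^\tau\xi_j+Bv_j$. Hence $e_j=\hat\xi_j-\xi_j$ obeys

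$$
e_{j+1}^-=A_-^\tau e_j^-,\qquad e_{j+1}^+=A_+^\tau e_j^++L(C_+e_j^++w_j),
$$

where $w_j=C_-e_j^-+C\xi_j-z_j$. Since $\|C\xi_j-z_j\|\le\theta\|Ce_j\|$, we have $\|w_j\|\le\theta\|C_+e_j^+\|+c\|e_j^-\|$. Split $w_j$ into two terms bounded by these two summands. Summing (11) over heads and columns for the first term, and using the triangle inequality for the second, gives

$$
\|e_{j+1}^+\|_{P'}\le s\|e_j^+\|_{P'}+c\|e_j^-\|.
$$

The spectral radius of $A_-^\tau$ is below $s$, so $\|e_j\|\le cs^j\|X_0\|$.

*State.* From $\|v_j-K\hat\xi_j^+\|\le\theta\|K\hat\xi_j^+\|$ we obtain $\|v_j-K\xi_j^+\|\le\theta\|K\xi_j^+\|+c\|e_j\|$. The same splitting in (10) gives

$$
\|\xi_{j+1}^+\|_P\le s\|\xi_j^+\|_P+c\|e_j\|.
$$

Thus $\xi_j^+$ and $v_j$, and then $\xi_j^-$, are bounded by $c(1+j)s^j\|X_0\|$. Within a period, the state grows by at most a constant factor. Since $r<\varrho$, the family attains $\varrho$. ∎

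The plant makes at most one call of each scaffolding per step. The infimal rate of model evaluations alone therefore lies between $h_\varrho/\gamma-1$ and $h_\varrho/\gamma$. For a large condition number $\kappa=\nu/\mu$, we have $h_\varrho/\gamma\approx\kappa h_\varrho/2$.

Model evaluations are what allow the two scaffoldings to be treated separately.

**Proposition 3 (Coupling without the model).** If a family of output-feedback controllers attains $\varrho$ without model evaluations, then

$$
h_\varrho\le\log\frac{\kappa_u\kappa_y+1}{\kappa_u\kappa_y-1}.
$$

*Proof.* Let $S=O^{\mathsf T}S_0O$ be the scaffolding from Proposition 1 for the sector $[\mu_u\mu_y,\nu_u\nu_y]$. It is normal, and its spectrum lies on the circle that has this interval as a diameter. The real Möbius map

$$
\phi(z)=(\alpha_y+\beta_yz)\,\frac{\sigma_u}{1-\delta_uz}
$$

sends the unit circle onto that circle, because $\phi(-1)=\mu_u\mu_y$ and $\phi(1)=\nu_u\nu_y$. Hence $U'=\phi^{-1}(S)$ is orthogonal, and $S=\mathcal S_y\mathcal S_u$ with the admissible factors

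$$
\mathcal S_y=\alpha_yI+\beta_yU',\qquad \mathcal S_u=\sigma_u(I-\delta_uU')^{-1}.
$$

Use these on the selected row. In the coordinates $\mathcal S_y[X]$, the selected head has input scaffolding $S$ and the identity as output scaffolding. Norms change by factors independent of $m$, and $S$ is called at most once per step. The proof of Proposition 1 now applies with rate one. ∎

### E. Instability at a fixed width

The preceding converses show that the overshoot cannot be bounded uniformly in the width. Their scaffoldings are linear, so at a fixed width they could eventually be learned. We now construct a nonlinear scaffolding that resists learning from the plant for all time. Consider

$$
X_{k+1}=AX_k+B\,\mathcal S_u(u_k)+W_k,\qquad\|W_k\|\le\varepsilon\|X_k\|.\tag{13}
$$

**Theorem 3 (Fixed width).** Consider deterministic state feedback for (13), without model evaluations.

1. If $\gamma_u>h_1$, there is an $\varepsilon>0$ for which a static gain is exponentially stabilising at every width.
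2. If $\gamma_u<h_1$, there is a constant $c_0$, depending only on the heads and the sector, with the following property. Let $\varepsilon\in(0,1)$ and $m\ge c_0\log^2(2/\varepsilon)$. For every controller, there are an initial state, a map $\mathcal S_u\in\mathcal C(\mu_u,\nu_u)$ and an admissible disturbance such that $\limsup_k\|X_k\|^{1/k}>1$.

We drop the subscript $u$ and write $z=\sigma u$. Call a set of pairs $(z_j,v_j)$ *consistent* if the vectors $w_j=v_j-z_j$ satisfy $\|w_i-w_j\|\le\delta\|v_i-v_j\|$ for all $i,j$. By (2), this means that $u_j\mapsto v_j-\alpha u_j$ is $\beta$-Lipschitz. Kirszbraun's theorem [17] extends any Lipschitz map between subsets of Euclidean spaces without increasing its constant. Every consistent set containing $(0,0)$ is therefore realised by a map in $\mathcal C(\mu,\nu)$.

**Lemma 4 (One more answer).** Given finitely many consistent pairs and a point $z$, there is a probability vector $\pi$ with the following property. Put

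$$
e=z-\sum_j\pi_jz_j,\qquad t^*=\frac{\delta\|e\|}{\sqrt{1-\delta^2}}.
$$

Let $g\perp z$ be a unit vector, and let $\eta$ be the largest of the numbers $|\langle g,z_j\rangle|$ and $|\langle g,v_j\rangle|$. Then consistency is preserved by adding the pair $(z,v)$, where

$$
v=\sum_j\pi_jv_j+e+tg,\qquad t=\max\Big(0,\ t^*-\frac{14\eta}{1-\delta^2}\Big).\tag{14}
$$

*Proof.* We need $f_j(v)\ge0$ for all $j$, where $f_j(v)=\delta^2\|v-v_j\|^2-\|v-z-w_j\|^2$. For any probability vector $\pi$, let $v^\pi=z+\sum_j\pi_jw_j=\sum_j\pi_jv_j+e$. The variance identity gives

$$
\sum_j\pi_jf_j(v^\pi)=\delta^2\|e\|^2+\frac12\sum_{i,j}\pi_i\pi_j\big(\delta^2\|v_i-v_j\|^2-\|w_i-w_j\|^2\big)\ge\delta^2\|e\|^2.
$$

Map $\pi$ to the projection of $\pi-(f_j(v^\pi))_j$ onto the simplex. By Brouwer's theorem, this map has a fixed point. There, every $f_j(v^\pi)$ is at least the $\pi$-average, and hence at least $(1-\delta^2)(t^*)^2$.

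Finally, $|\langle g,v^\pi-v_j\rangle|\le3\eta$ and $|\langle g,v^\pi-z-w_j\rangle|\le4\eta$. Therefore

$$
f_j(v^\pi+tg)\ge(1-\delta^2)\big((t^*)^2-t^2\big)-14\eta t\ge0 .\qquad∎
$$

*Proof of Theorem 3.* Part 1 follows from the strictly contracting norm in the proof of Theorem 1.

For part 2, use the reduction (8) with $\varrho=1$. From now on, $X_k$ denotes the state of the selected head, and $X_0\ne0$. By assumption, $\Lambda=\delta|\det A_+|>1$. Choose $N=O(\log(2/\varepsilon))$ such that

$$
\frac{\varepsilon}{\sqrt n}\,\Lambda^{N/n}\ge3.\tag{15}
$$

Let $T=(J+1)(N+1)$, where $J$ is fixed below, and assume $m\ge(2n_x+3)(T+2)$. Define *record times* by $k_0=0$, with $k_{l+1}$ the first time after $k_l$ at which the norm of the state is at least $2\|X_{k_l}\|$.

*The adversary.* Start from the pair $(0,0)$. At time $k$, the controller determines $z_k=\sigma u_k$ on the selected row. Choose a unit vector $g_k$ orthogonal to:

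- $z_k$ and the rows of $X_k$;
- $z_j$, $v_j$, $g_j$ and the rows of $X_j$ and $W_j$, for $k-T\le j<k$.

Answer with the value $v_k$ given by (14).

At a record time, also choose a matrix $Z$ with $n$ orthonormal rows, orthogonal to all these vectors and to $g_k$ and $v_k$. Set $W_k^+=\varepsilon\|X_k\|Z/\sqrt n$. All other disturbance components are zero, as is $W_k$ at the other times. The width leaves room for these choices. The resulting infinite set of pairs is consistent, so a single map in $\mathcal C(\mu,\nu)$ produces the whole trajectory.

It remains to prove, by induction on $l$, that $k_{l+1}-k_l\le N+1$. Shift time so that $k_l=0$, put $r=\|X_0\|$, and suppose that no record occurs at times $1,\dots,N$. Below, $c$ denotes constants depending only on the head and the sector.

*Old data are small.* Let $0\le k\le N$ and $j<k-T$. By the induction hypothesis, $j$ precedes $k_{l-J}$. Thus $\|X_j\|$ and $\|X_{j+1}\|$ are at most $2^{-J}r$. The input vector of the head is nonzero, and $\|z_j\|\le2\|v_j\|$. Hence (13) gives

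$$
\|v_j\|,\ \|z_j\|\le\bar\eta:=c\,2^{-J}r .
$$

Consequently, $|\langle g_k,z_j\rangle|\le\bar\eta$ for all $j\le k$, and $|\langle g_k,v_j\rangle|\le\bar\eta$ for all $j<k$. The rows of the matrix $Z$ chosen at time $0$ satisfy the same bound against all $v_j$ with $j\le0$.

*Comparison with an exact sequence.* The rows of $Z$ and $g_1,\dots,g_N$ are orthonormal. Let $\Pi_k$ project onto the span of the rows of $Z$ and $g_1,\dots,g_k$, and put $\Pi=\Pi_N$. Let $\pi_{kj},e_k,t_k^*,t_k$ be the quantities of Lemma 4 at time $k$. Set $\tilde v_j=0$ for $j\le0$ and for the initial pair, and define

$$
\tilde v_k=\sum_{j<k}\pi_{kj}\tilde v_j+\Pi_{k-1}e_k+t_k^*g_k,\qquad k=1,\dots,N.
$$

We have $\|\Pi v_j\|\le(n+N)\bar\eta$ for $j\le0$. We also have $\|(\Pi-\Pi_{k-1})e_k\|\le2N\bar\eta$ and $|t_k-t_k^*|\le c\bar\eta$. The weights $\pi_{kj}$ are convex, so these errors accumulate only additively:

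$$
\|\Pi v_k-\tilde v_k\|\le cN^2\bar\eta .\tag{16}
$$

The distance from $\tilde v_k$ to the span of its predecessors is at most $(\|e_k\|^2+(t_k^*)^2)^{1/2}=t_k^*/\delta$. Its distance to the span of its predecessors and the rows of $Z$ is at least $t_k^*$, because $g_k$ is orthogonal to that span. Thus the $\tilde v_k$ satisfy (4) with $\theta=\delta$ and with $E$ the row space of $Z$.

*Growth.* The projection $\Pi$ annihilates $v_0$ and the rows of $X_0$, so

$$
\Pi[X_{N+1}^+]=\frac{\varepsilon r}{\sqrt n}A_+^NZ+\sum_{k=1}^NA_+^{N-k}b_+\,\Pi v_k .
$$

Combining (5), (15) and (16) gives $\|X_{N+1}\|\ge3r-c^N2^{-J}r$. For a suitable $J=O(N)$, this is at least $2r$, so time $N+1$ is a record. This completes the induction.

In the original time, $\|X_{k_l}\|\ge2^l\|X_0\|$ with $k_l\le l(N+1)$. The required width is $O(N^2)$. ∎

## IV. Numerical Examples

*Evaluation budgets.* Consider one head with poles $1.2$, $1.1e^{\pm i\pi/5}$ and $0.5$, and arbitrary zeros that do not cancel them. Then $h_1=\log1.452\approx0.373$. The table evaluates the width-uniform results when both scaffoldings have condition number $\kappa$.

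| $\kappa$ | $\gamma$ | Critical call rate (Theorem 2) | Least $q$ (Theorem 1) |
|---|---|---|---|
| 4 | 0.511 | 0.73 | 0 |
| 10 | 0.201 | 1.86 | 1 |
| 100 | 0.0200 | 18.65 | 18 |

The last row corresponds to the slope range $[0.01,1]$ of the activation used in [1]. There, eighteen model evaluations per step suffice for state feedback, and no algorithm succeeds with seventeen.

In the first row, state feedback needs no model evaluation, and fewer than one call per step of each scaffolding suffices for output feedback. Nevertheless, output feedback without model evaluations is impossible by Proposition 3, since $\log(17/15)\approx0.125<h_1$.

*The disturbance in Theorem 3 cannot be removed.* Let $x_{k+1}=ax_k+\mathcal S_u(u_k)$ in $\mathbb R^m$, where $a\approx-1.466$ is the real root of $a^3+a^2+1$. The input sequence $u,u,0,u$ reveals $\mathcal S_u(u)$. Its contribution to the state after four steps is $(a^3+a^2+1)\mathcal S_u(u)=0$.

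The ball of radius $|a|r/\mu$ has an $(r/\nu)$-net whose size $N_0$ does not depend on $r$. Take $r=|a|^{4N_0}\|x_0\|$ and probe every point of the net in this way. Afterwards the state has norm $r$, and for every $\|x\|\le r$ the recorded table contains an input with $\|ax+\mathcal S_u(u)\|\le r$. Without disturbances, this plant can therefore be kept bounded for every sector and every fixed width.

## V. Conclusions

For single-layer SSMs with shared single-input single-output heads and sector-bounded scaffoldings, the cost of width-uniform control is the entropy of the worst head divided by $\log\frac{\nu+\mu}{\nu-\mu}$, in calls per step of each scaffolding. The converse covers all causal controllers, and an observer-based periodic controller approaches the bound. For deterministic state feedback without model evaluations, the same threshold governs stabilisability at large fixed widths under small relative disturbances.

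The boundary of the rate region is not decided here, and Proposition 3 gives only a necessary condition for output feedback without the model. Dense multi-input heads and deep SSMs also remain open.
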